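# OPTIMAL SAMPLING FOR BEHAVIOR DISCRIMINATION WITHOUT A MODEL OF THE BOUNDARY

Claude

*Autonomous unpublished manuscript*

A simulator reports which of several behaviors a system shows at a chosen point of an $n$-dimensional parameter space. We ask how quickly the regions of different behavior can be identified. Known fast rates assume a form for the separating boundary, such as a hyperplane or a smooth graph. Boundaries produced by nonlinear dynamics have corners, cusps and several components, and may satisfy no analytic equation at all. We construct one sequential sampling scheme, with no information about the system, whose misclassified volume after $m$ simulations is $O(\exp(-cm^{1/n}))$ whenever the regions are subanalytic. This covers every finite-horizon reachability or temporal-logic property of an analytic differential equation with analytic predicates. The exponent $1/n$ is optimal, even for a single analytic graph. The same rate holds for recovering any bounded subanalytic response, with jumps and singularities at unknown locations. The main tool is a stability theorem: a subanalytic boundary can be continued from finitely many small regular patches, into all of its singularities, with only a Hölder loss of accuracy.

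**KEY WORDS:** *behavior discrimination, sequential sampling, discontinuity detection, active learning, subanalytic sets, analytic continuation*

## 1. INTRODUCTION

Many questions about a parameterized model have a qualitative answer: a trajectory does or does not enter a target set, or a concentration does or does not stay below a threshold. Behavior discrimination is the task of dividing the parameter space according to this answer. Each answer costs one simulation, so a method is judged by the accuracy it obtains from a given number of simulations.

Donzé, Clermont and Langmead [2] approached the problem by recursive subdivision, and Sargsyan et al. [3] by statistical inference on a parameterized boundary. Dinh, Rundell and Buzzard [1] represented the boundary as the zero set of a polynomial. They proved convergence for low-discrepancy designs and for a sequential design, assuming that the polynomial model is exact. They left two questions open: how fast sequential sampling converges, and how to proceed when an adequate polynomial expansion is not known in advance.

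Three difficulties stand in the way of a general answer. First, combining conditions or quantifying over time creates corners, cusps and thin regions, whose positions are unknown. Second, enlarging the model need not make it exact. Section 4.2 gives a linear system with two states whose reachability boundary is not contained in the zero set of any nonzero analytic function. Third, ordinary analytic continuation is of no direct help near a singularity, because its stability degenerates there.

In this paper we determine the best rate of sequential sampling without assuming a model. The only hypothesis is that the regions are subanalytic, which is automatic for finite-horizon properties of analytic systems. We show that $O(\log^n(1/\epsilon))$ simulations suffice for error $\epsilon$, and that this order is necessary. Thus an arbitrary subanalytic boundary costs no more, up to a constant factor, than one analytic graph. We also obtain spectral convergence for discontinuous real-valued responses, which is the problem that motivated [3].

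The method measures the boundary accurately in a few small boxes. It then extrapolates along all polynomial curves of a fixed degree that pass suitably through these boxes, and keeps the curves along which the extrapolation stays bounded. We prove that the retained curves reach every boundary point, and that the points they mark lie close to a fixed set of volume zero.

Section 2 presents the scheme and the theorems and relates them to earlier work. Section 3 contains the proofs. Section 4 applies the results to differential equations, Section 5 records further properties, and Section 6 discusses limitations.

## 2. METHODOLOGY

### 2.1 Description of the Algorithm

Let $\Omega=[-1,1]^n$ with $n\ge2$. The behavior of the system is a function $G$ on $\Omega$ with finitely many values, which we may evaluate at any point. The error of a classifier $h$ is
$$\operatorname{err}(h)=\operatorname{Vol}\{\omega\in\Omega:h(\omega)\ne G(\omega)\}.$$

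A set is *semianalytic* if, near every point of the ambient space, it is a finite Boolean combination of real-analytic inequalities. A bounded set is *subanalytic* if it is a coordinate projection of a bounded semianalytic set. We call $G$ subanalytic if each set $\{G=a\}$ is, and a bounded real function subanalytic if its graph is.

Let $U_a$ be the interior of $\{G=a\}$ in $\mathbb R^n$. The boundary between behaviors is
$$X=\bigcup_{a\ne b}\overline{U_a}\cap\overline{U_b}.$$

#### 2.1.1 Probes

A *probe* consists of the following data:

- a coordinate axis, for which we write $\omega=(y,z)$, with $z$ the chosen coordinate and $y\in\mathbb R^{n-1}$;
- a closed box $B=B'\times[b_-,b_+]\subset\Omega$ with rational vertices and nonempty interior;
- a polynomial curve $p^*$ in $\mathbb R^{n-1}$ with rational coefficients, a rational radius $r>0$, and an integer $k\ge4$.

Let $I_k=[1,1+1/k]$. Let $\mathcal P$ be the set of real polynomial curves $p$ of degree at most $k$ such that
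$$|p(t)-p^*(t)|\le r\quad\text{for all complex }|t|\le2.$$
We require that $p(I_k)\subset B'$ for every $p\in\mathcal P$. The set $\mathcal P$ is compact, convex and semialgebraic. There are countably many probes, and we fix an enumeration of them.

Let $\mathcal H$ be the set of functions that are holomorphic on $|t|<2$, real on the real axis, and bounded in modulus by 2. Given a continuous function $\hat f$ on $B'$ and a tolerance $\eta$, the probe *marks* the set
$$T(\hat f,\eta)=\Big\{(p(0),g(0)):\ p\in\mathcal P,\ g\in\mathcal H,\ \max_{t\in I_k}|g(t)-\hat f(p(t))|\le\eta\Big\}.\tag{1}$$
This set is compact by Montel's theorem. A point is marked if it lies on a curve $(p,g)$ that follows the graph of $\hat f$ during $I_k$. Marked points need not lie in $B$.

To *run the probe at resolution* $L\ge1$, take the tensor grid of $L^{n-1}$ Chebyshev points in $B'$. At each grid point $y$, evaluate $G(y,b_-)$ and perform $L$ bisection steps on $[b_-,b_+]$. The midpoint replaces the lower endpoint if its label equals $G(y,b_-)$, and the upper endpoint otherwise. Let $\hat f$ be the tensor polynomial interpolant of the midpoints of the final intervals, and return $T(\hat f,2^{-L/k})$. This uses $L^{n-1}(L+1)\le2L^n$ evaluations.

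#### 2.1.2 The sampling scheme

Given a budget $m\ge16$, put $M=\lfloor\frac14\log_2m\rfloor$.

1. **Seeds.** Evaluate $G$ at $\lfloor m/4\rfloor$ independent uniform points of $\Omega$.

2. **Probes.** For $i\le M$, run the $i$th probe at resolution $L_i=\lfloor(m/(16i^2))^{1/n}\rfloor$, obtaining a set $T_i$. If $L_i=0$, put $T_i=\emptyset$.

3. **Candidates.** Each subset $\mathcal F\subset\{1,\dots,M\}$ defines a classifier $h_{\mathcal F}$. A connected component of $\Omega\setminus\bigcup_{i\in\mathcal F}T_i$ that contains a seed receives the label of the first seed in it. All other points receive the label of the first seed.

4. **Comparison.** For each pair of candidates that disagree on a set of positive volume, evaluate $G$ at $\lfloor\sqrt m\rfloor$ independent uniform points of that set. One candidate *beats* the other if it is correct at more than half of these points. The *score* of $h$ is the largest value of $\operatorname{Vol}\{h\ne h'\}$ over the candidates $h'$ that beat it, or zero if there are none. Return a candidate $\hat G_m$ of smallest score.

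Step 2 uses at most $\frac m8\sum_i i^{-2}<m/4$ evaluations. There are at most $m^{1/4}$ candidates, so Step 4 uses at most $m/2$. The total is at most $m$.

### 2.2 Main Results

**Theorem 2.1.** *For every subanalytic $G$ there are $C,c>0$ such that, for all $m\ge16$,*
$$\Pr\big[\operatorname{err}(\hat G_m)>Ce^{-cm^{1/n}}\big]\le Ce^{-c\sqrt m},\qquad \mathbb E\operatorname{err}(\hat G_m)\le Ce^{-cm^{1/n}}.$$

No smoothness, transversality or connectedness of the boundary is assumed. The next result shows that such assumptions would not improve the exponent.

**Theorem 2.2.** *There is a constant $C_n$ with the following property. For every sequence of randomized sequential schemes, the $m$th of which uses at most $m$ evaluations and returns $h_m$, there is one analytic function $f$ such that, for $G(y,z)=\operatorname{sign}(z-f(y))$,*
$$\Pr\big[\operatorname{err}(h_m)\le e^{-C_nm^{1/n}}\big]\le2^{-m}$$
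*for all sufficiently large $m$. Here $\operatorname{sign}0=1$.*

For real-valued responses we obtain the rate that tensor interpolation achieves for functions analytic on the whole cube.

**Theorem 2.3.** *There is a sequential scheme that uses at most $m$ point values and, for every subanalytic $F:\Omega\to[-1,1]$, returns $\hat F_m$ with*
$$\mathbb E\int_\Omega|\hat F_m-F|\,d\omega\le Ce^{-cm^{1/n}},$$
*where $C,c>0$ depend on $F$. The function $F$ need not be continuous.*

Both upper bounds rest on the following geometric statement.

**Theorem 2.4 (Stable continuation).** *Let $G$ be subanalytic with $X\ne\emptyset$. There are finitely many axes, boxes $B_l$, curves $p_l^*$ and radii $r_l$ which, for every sufficiently large $k$, form probes with the following properties.*

*(a) There is a function $f_l$, analytic near $B_l'$, whose graph lies strictly between the bottom and top of $B_l$. Within $B_l$, the function $G$ takes one constant value below the graph and a different constant value above it.*

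*(b) There are a compact subanalytic set $Y\subset\mathbb R^n$ of volume zero and constants $C,\theta>0$ such that, whenever $0<\eta\le1$ and continuous functions $\hat f_l$ satisfy $|\hat f_l-f_l|\le\eta$ on $B_l'$,*
$$X\ \subset\ \bigcup_lT_l(\hat f_l,\eta)\ \subset\ \{\omega:\operatorname{dist}(\omega,Y)\le C\eta^\theta\}.\tag{2}$$

**Remark 2.1.** The constants in Theorem 2.1 must depend on $G$, because a ball of volume comparable to $1/m$ can escape all $m$ evaluations. The theorem gives a rate for each fixed system, in the sense of [15]. The scheme does not need to know the constants.

### 2.3 Comparison to Other Approaches

When the boundary is the graph of a Hölder function, the optimal rates of sequential sampling are algebraic. They were found by Castro and Nowak [4], and adaptation to unknown smoothness was obtained in [5]. The closest earlier result is due to Wang [6], who proved polylogarithmic label complexity for boundaries that are graphs of infinitely smooth functions with controlled derivatives. Zhang et al. [7] combine bisection with sparse approximation for star-shaped regions, and nearly optimal query bounds are known for halfspaces [8]. Each of these results starts from a known global representation of the boundary.

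More flexible methods include support vector machines with adaptive sampling [9, 10] and Christoffel–Darboux approximation of discontinuous functions, for which [11] proves algebraic rates. Sets definable in o-minimal structures, which include those considered here, are studied as classification targets for neural networks in [12]. We know of no earlier sampling scheme with a faster than algebraic rate for all subanalytic regions.

Several ingredients below are borrowed. Bisection followed by interpolation appears in [4, 7]. Hölder stability of continuation inside a fixed domain of analyticity is classical; see [13]. Lemma 3.3 adapts Tougeron's implicit function theorem [14]. Dividing a budget among countably many procedures and comparing their outputs follows Balcan, Hanneke and Vaughan [15], and the score in Step 4 follows Birgé [16]. Theorem 2.2 is an entropy argument of the kind used in [17]. The new ingredient is Theorem 2.4, in which one Hölder exponent holds on the whole boundary, singular points included.

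## 3. CONVERGENCE RESULTS

We use six standard facts. The first four can be found in [18, 19].

**(F1)** Bounded subanalytic sets are closed under finite unions, intersections, differences, products and projections. Hence sets defined from them by formulas with bounded quantifiers are subanalytic. This includes closures, interiors, and images under maps analytic near the closure.

**(F2)** A bounded subanalytic set in $\mathbb R^n$ is a finite union of connected analytic submanifolds. If its interior is empty, it has dimension at most $n-1$, and it is an analytic hypersurface near each of its points outside a subset of dimension at most $n-2$.

**(F3)** *Uniformization.* A compact subanalytic set is the image, under an analytic map, of a compact analytic manifold of the same dimension. The manifold may be disconnected and have components of smaller dimension.

**(F4)** *Łojasiewicz inequality.* If $\Phi\ge0$ is a continuous subanalytic function on a compact set, with nonempty zero set $S$, then $\operatorname{dist}(\cdot,S)\le C\Phi^\theta$ for some $C,\theta>0$.

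**(F5)** A decreasing sequence of complex analytic subsets of an open set in $\mathbb C^d$ is eventually constant on each compact subset [20].

**(F6)** *Two-constants theorem* [21]. Let $A=\{1/2<|t|<2\}$. For each $k\ge4$ there is $\theta_0>0$ with the following property. If $\Delta$ is holomorphic on $A$, $|\Delta|\le4$ on $A$, and $|\Delta|\le4\eta$ on $I_k$ with $\eta\le1$, then $|\Delta|\le4\eta^{\theta_0}$ on $|t|=1$.

Put $Z=\Omega\setminus\bigcup_aU_a$. This compact subanalytic set contains $X$ and $\partial\Omega$. It is the union of the sets $\{G=a\}\setminus U_a$, so it has dimension at most $n-1$. In particular, the sets $\overline{U_a}$ cover $\Omega$.

Each $\omega\in\Omega\setminus X$ therefore lies in exactly one $\overline{U_a}$, and we set $G^*(\omega)=a$. The function $G^*$ is locally constant on $\Omega\setminus X$ and equals $G$ outside $Z$.

### 3.1 Stable Continuation

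#### 3.1.1 Preliminary lemmas

**Lemma 3.1.** *If $X\ne\emptyset$, there are a compact analytic manifold $N$ of dimension $n-1$ and an analytic map $\varphi:N\to\mathbb R^n$ with $\varphi(N)=X$, whose rank is $n-1$ on a dense open set.*

*Proof.* Let $V$ be a ball centered at a point of $\overline{U_a}\cap\overline{U_b}$, with $a\ne b$. Choose a small ball $V_0\subset U_a\cap V$ with a translate $V_0+w\subset U_b\cap V$. Since $G^*$ is locally constant, every segment $[x,x+w]$ with $x\in V_0$ meets $X$. Projecting along $w$ shows that $X\cap V$ has positive $(n-1)$-dimensional measure.

Apply (F3) to $X$ and discard the components on which the rank is everywhere less than $n-1$. Their images have zero $(n-1)$-dimensional measure. The image of the remaining components is closed, so its complement in $X$ is relatively open and has measure zero. By the first paragraph, this complement is empty. On each remaining component, analyticity gives rank $n-1$ on a dense open set. ∎

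Fix a point of $N$, and take analytic coordinates $u\in\mathbb R^{n-1}$ centered there. Choose any axis of $\mathbb R^n$ such that, writing $\varphi=(\beta,\gamma)$ in the coordinates $(y,z)$, the Jacobian
$$J=\det D\beta$$
is not identically zero. Such an axis exists by Lemma 3.1. The case of interest is $J(0)=0$.

Choose $R>0$ so that $\varphi$ extends holomorphically to a neighborhood of the complex ball $|u|\le R$, with $|\gamma|\le2$ on that ball. This is possible because $|\gamma(0)|\le1$.

**Lemma 3.2.** *There is a real vector $v$ with $|v|\le R/5$ such that:*

*(i) $J(tv)\ne0$ for all complex $t$ with $0<|t|\le3$;*

*(ii) $\varphi(v)$ is interior to a rational box $B\subset\Omega$ satisfying Theorem 2.4(a), with $f=\gamma\circ\beta^{-1}$, where $\beta^{-1}$ is the local inverse at $v$. Near $B$, the set $Z$ coincides with the graph of $f$.*

*Proof.* Call a real $u$ exceptional if $J(u)=0$ or if $Z$ is not an analytic hypersurface near $\varphi(u)$. Since $\varphi$ is an immersion where $J\ne0$, (F2) shows that the exceptional points form a null set. Choose a ray from the origin that meets this set in zero length. The restriction of $J$ to the complexified line is not identically zero, so it has no zeros in a punctured disc about the origin. Every sufficiently small nonexceptional $v$ on the ray satisfies (i).

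Near $v$, the map $\varphi$ is an immersion into the hypersurface $Z$. Hence $Z$ is the graph of $f$ near $\varphi(v)$. In this neighborhood, choose a rational box around $\varphi(v)$ whose base is so small that $b_-<f<b_+$ on it.

The two sides of the graph within the box are connected and avoid $Z$. Each therefore lies in one set $U_a$ or outside $\Omega$. Since $\varphi(v)\in X$, they lie in two different sets $U_a$ and $U_b$. In particular, $B\subset\Omega$. ∎

The next lemma passes a curve through every point near the origin, including those where $J$ vanishes, in such a way that its image under $\beta$ is a polynomial of bounded degree.

**Lemma 3.3.** *For every $\epsilon>0$ there are an integer $k_0$ and a neighborhood $V$ of $0$ in $\mathbb R^{n-1}$ with the following property. For each $u\in V$ there is a map $\alpha$, continuous on $|t|\le2$, holomorphic inside, and real for real $t$, such that*
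$$\alpha(0)=u,\qquad|\alpha(t)-tv|\le\epsilon,$$
*and $\beta\circ\alpha$ is a polynomial curve of degree at most $k_0$.*

*Proof.* Put $\ell(t)=u+tv$ and $j(t)=J(\ell(t))$. Let $\mu\ge0$ be the order of vanishing of $J(tv)$ at $t=0$. For all small real $u$, Lemma 3.2(i) gives a uniform positive lower bound for $|j|$ on $1\le|t|\le3$. By Rouché's theorem, $j$ has exactly $\mu$ zeros in $|t|<1$. Let $\chi$ be the monic polynomial with these zeros. It has real coefficients. The constants below do not depend on $u$ or on the integer $K\ge1$.

Let $p$ be the real polynomial curve of degree less than $K+2\mu$ that interpolates $\beta\circ\ell$ at the zeros of $t^K\chi^2$, with multiplicities. Hermite's formula gives
$$\beta(\ell(t))-p(t)=\frac1{2\pi i}\oint_{|s|=3}\frac{t^K\chi(t)^2}{s^K\chi(s)^2}\,\frac{\beta(\ell(s))}{s-t}\,ds.$$
We have $|\chi|\le3^\mu$ on $|t|=2$ and $|\chi|\ge1$ on $|s|=3$. Thus the right side is at most $C(2/3)^K$ on $|t|=2$. By the interpolation conditions,
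$$q=\frac{p-\beta\circ\ell}{t\,j^2}$$
is holomorphic on $|t|\le2$. The maximum principle gives $\|q\|\le C(2/3)^K$, where $\|\cdot\|$ is the supremum norm on that disc.

We now correct $\ell$ so that its image is exactly $p$. Write
$$\beta(a+h)=\beta(a)+D\beta(a)h+Q(a,h)[h,h],\qquad Q(a,h)=\int_0^1(1-s)D^2\beta(a+sh)\,ds.$$
Consider the Banach space of maps $\xi$ that are continuous on $|t|\le2$, holomorphic inside, and real for real $t$. For small $\xi$ define
$$\Psi(\xi)=\operatorname{adj}D\beta(\ell)\,\big(q-t\,Q(\ell,tj\xi)[\xi,\xi]\big),$$
where $\operatorname{adj}$ is the adjugate matrix. On a small ball $\|\xi\|\le\sigma$, this map is bounded by $C_1(\|q\|+\sigma^2)$ and has Lipschitz constant at most $C_1\sigma$. For large $K$, it is therefore a contraction of the ball of radius $\sigma=2C_1\|q\|$ into itself.

Let $\xi$ be the fixed point, and put $\alpha=\ell+tj\xi$. Since $D\beta(\ell)\operatorname{adj}D\beta(\ell)=j\,\mathrm{Id}$,
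$$\beta(\alpha)=\beta(\ell)+tj^2\big(q-tQ[\xi,\xi]\big)+t^2j^2Q[\xi,\xi]=\beta(\ell)+tj^2q=p.$$
Also $\alpha(0)=u$ and $|\alpha(t)-tv|\le|u|+C(2/3)^K$. Take $K$ large, $V$ small, and $k_0=K+2\mu$. ∎

#### 3.1.2 Proof of Theorem 2.4

We first construct one probe for the chosen point of $N$. Along each of its curves, $f$ continues holomorphically to an annulus. The curves retained in (1) are those for which this continuation nearly extends to the full disc, and we show that this condition confines them near an analytic set.

**Step 1: Construction of the probe.** By Lemma 3.2(i), the inverse function theorem and compactness, there are $\epsilon_1\in(0,R/5)$ and $\rho>0$ such that the following holds for $1/2\le|t|\le2$. The map $\beta$ is biholomorphic on the open complex ball of radius $\epsilon_1$ about $tv$, and the image contains the ball of radius $\rho$ about $\beta(tv)$. Let $\psi(t,\cdot)$ be its inverse there, and define
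$$H(t,y)=\gamma(\psi(t,y)),\qquad t\in A,\quad|y-\beta(tv)|<\rho.$$
The inverse is unique and locally independent of $t$. Hence $H$ is single-valued and holomorphic, commutes with complex conjugation, and satisfies $|H|\le2$.

Near $(1,\beta(v))$ we have $H(t,y)=f(y)$. Decrease $\rho$ to a rational number so small that, for all large $k$,
$$y\in B'\ \text{ and }\ H(t,y)=f(y)\quad\text{whenever }t\in I_k,\ y\text{ is real},\ |y-\beta(tv)|<\rho.\tag{3}$$
Choose a rational polynomial curve $p^*$ within $\rho/4$ of $\beta(tv)$ on $|t|\le2$, and set $r=\rho/2$. Every $p\in\mathcal P$ stays within $3\rho/4$ of $\beta(tv)$. By (3), these data form a probe for every large $k$.

**Step 2: The probe marks all nearby points of the parameterization.** Apply Lemma 3.3 with $\epsilon<\epsilon_1$ so small that $|\beta(\alpha(t))-\beta(tv)|\le\rho/4$. Take $k\ge k_0$. For $u\in V$, put
$$p=\beta\circ\alpha\in\mathcal P,\qquad g=\gamma\circ\alpha\in\mathcal H.$$
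Uniqueness of the inverse gives $\psi(t,p(t))=\alpha(t)$, and so
$$H(t,p(t))=g(t)\quad\text{on }A.\tag{4}$$
By (3), $g=f\circ p$ on $I_k$. If $|\hat f-f|\le\eta$, the pair $(p,g)$ satisfies the condition in (1). Since $(p(0),g(0))=\varphi(u)$, we obtain
$$\varphi(V)\subset T(\hat f,\eta).\tag{5}$$

**Step 3: All marked points lie near a fixed set.** Fix $k$. For $p\in\mathcal P$, expand
$$H(t,p(t))=\sum_{\nu\in\mathbb Z}a_\nu(p)t^\nu,\qquad t\in A.$$
Each $a_\nu$ is given by an integral over $|t|=1$. These functions are therefore holomorphic on one common complex neighborhood of $\mathcal P$ in the finite-dimensional coefficient space, and they are real for real $p$. Put
$$S=\{p\in\mathcal P:a_\nu(p)=0\text{ for all }\nu<0\}.$$
This set is nonempty by (4). By (F5), there is $\nu_0$ such that $S$ is the zero set in $\mathcal P$ of
$$\Phi=a_{-1}^2+\dots+a_{-\nu_0}^2.$$
Thus $S$ is compact and subanalytic, and so is
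$$Y_0=\{(p(0),a_0(p)):p\in S\}.$$

Suppose that $|\hat f-f|\le\eta\le1$ and that $(p,g)$ satisfies the condition in (1). The function $\Delta(t)=g(t)-H(t,p(t))$ is bounded by 4 on $A$. By (3), it is bounded by $2\eta$ on $I_k$. By (F6), all its Laurent coefficients have modulus at most $4\eta^{\theta_0}$. Since $g$ has no negative powers,
$$\Phi(p)\le16\nu_0\eta^{2\theta_0},\qquad|g(0)-a_0(p)|\le4\eta^{\theta_0}.$$
By (F4), $p$ is within $C\eta^{\theta_1}$ of $S$ for some $\theta_1>0$. The map $p\mapsto(p(0),a_0(p))$ is Lipschitz on $\mathcal P$. With $\theta=\min(\theta_0,\theta_1)$, it follows that
$$T(\hat f,\eta)\subset\{\omega:\operatorname{dist}(\omega,Y_0)\le C\eta^\theta\}.\tag{6}$$

**Step 4: The set $Y_0$ has volume zero.** The map
$$E(p,t)=\Big(p(t),\ \sum_{\nu\ge0}a_\nu(p)t^\nu\Big)$$
is analytic for real $p$ near $\mathcal P$ and $t\in(-2,2)$. By (F2), $S$ is a finite union of connected analytic manifolds $S'$. If $p\in S'$ and $t\in I_k$, the definition of $S$ and (3) give
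$$E(p,t)=\big(p(t),f(p(t))\big).$$
Thus $E$ maps a nonempty open subset of $S'\times(-2,2)$ into a hypersurface. The pullback under $E$ of the volume form of $\mathbb R^n$ vanishes on that subset. Being analytic, it vanishes on the whole connected manifold $S'\times(-2,2)$. By Sard's theorem, $E(S'\times(-2,2))$ has volume zero. Hence so does $Y_0=E(S\times\{0\})$.

**Step 5: Conclusion.** The neighborhoods $V$ do not depend on $k$, and finitely many of them cover the compact manifold $N$. Take the corresponding probes, with any $k$ large enough for all of them, and let $Y$ be the union of their sets $Y_0$. Lemma 3.2 gives (a), while (5) and (6) give (b). ∎

### 3.2 Sequential Sampling

Two more lemmas show that the seeds label almost all of the unmarked set, and that Step 4 selects a good candidate.

**Lemma 3.4.** *Let $Y\subset\mathbb R^n$ be a nonempty compact subanalytic set of volume zero, and put $\Omega_\delta=\{\omega\in\Omega:\operatorname{dist}(\omega,Y)>\delta\}$. There are $C,\delta_0>0$ such that, for $0<\delta\le\delta_0$:*

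*(i) $\operatorname{Vol}(\Omega\setminus\Omega_\delta)\le C\delta$;*

*(ii) every component of $\Omega_\delta$ contains the intersection with $\Omega$ of an open ball of radius $\delta_0$ centered in $\Omega$.*

*Proof.* By (F2) and (F3), $Y$ is a Lipschitz image of a compact manifold of dimension at most $n-1$. It can be covered by $C\delta^{1-n}$ balls of radius $\delta$, which proves (i).

Consider the values of $\operatorname{dist}(\cdot,Y)$ at its local maxima in $\Omega$. Each is the maximum over the intersection of $\Omega$ with some rational ball, so there are countably many. They form a bounded subanalytic set by (F1), and hence a finite set by (F2). Let $2\delta_0$ be the smallest positive one.

The maximum of the distance over the closure of a component of $\Omega_\delta$ exceeds $\delta$, so it is attained at a point of the component. That point is a local maximum in $\Omega$, and its distance from $Y$ is at least $2\delta_0$. The open ball of radius $\delta_0$ about it meets $\Omega$ in a convex subset of $\Omega_\delta$. This proves (ii). ∎

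**Lemma 3.5.** *Condition on the candidates, and let $h^*$ be any one of them. With probability at least $1-m^{1/4}e^{-\lfloor\sqrt m\rfloor/18}$, we have $\operatorname{err}(\hat G_m)\le4\operatorname{err}(h^*)$.*

*Proof.* Put $\epsilon=\operatorname{err}(h^*)$. Call a candidate $h$ distant if $\operatorname{Vol}\{h\ne h^*\}>3\epsilon$. For such an $h$, the candidate $h^*$ is correct on at least two thirds of the disagreement set. By Hoeffding's inequality and a union bound, $h^*$ beats every distant candidate with the stated probability.

On this event, every distant candidate has score greater than $3\epsilon$. Two candidates cannot beat each other, so $h^*$ has score at most $3\epsilon$. The selected candidate is therefore not distant, and its error is at most $4\epsilon$. ∎

**Proof of Theorem 2.1.** Almost surely no seed lies in $Z$, so every seed carries the label $G^*$. If $X=\emptyset$, then $G^*$ is constant and $h_\emptyset$ has error zero, and Lemma 3.5 finishes the proof.

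Otherwise take the boxes and functions $f_l$ of Theorem 2.4. By part (a), the bisection interval above a node $y$ always contains $f_l(y)$, whatever values $G$ takes on the graph itself. The nodal errors are thus at most $2^{-L}$.

The Lebesgue constant of the Chebyshev grid is at most $(1+\ln L)^{n-1}$. A function analytic near a box has polynomial approximations of coordinate degree less than $L$ whose errors are exponentially small in $L$ [22]. Consequently
$$\max_{B_l'}|\hat f_l-f_l|\le Ce^{-c_0L}$$
for some $c_0>0$ independent of $k$. Fix $k>1/c_0$ large enough for Theorem 2.4. Then this error is at most $2^{-L/k}$ for all large $L$.

The resulting probes occupy a fixed finite set $\mathcal F$ of positions in the enumeration. For large $m$, all of them are run, with $L_i\ge c_1m^{1/n}$. Marked sets increase with the tolerance. We may therefore apply (5) to each probe with its own tolerance, and (6) with the largest of the tolerances. This gives
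$$X\subset T:=\bigcup_{i\in\mathcal F}T_i,\qquad T\cap\Omega_\delta=\emptyset,\qquad\delta=Ce^{-c_2m^{1/n}}.$$

Divide $\Omega$ into finitely many equal cubes of diameter less than $\delta_0$. With probability at least $1-Ce^{-c_3m}$, each cube contains a seed. On this event, for large $m$, Lemma 3.4(ii) shows that every component of $\Omega_\delta$ contains a seed. So every point of $\Omega_\delta$ lies in a component of $\Omega\setminus T$ that contains a seed.

Such a component avoids $X$, so $G^*$ is constant on it. Hence $h_{\mathcal F}=G^*$ on $\Omega_\delta$, and Lemma 3.4(i) gives $\operatorname{err}(h_{\mathcal F})\le C\delta$. Lemma 3.5 now proves the probability bound for large $m$, and increasing $C$ covers the other values. The bound on the expectation follows because the error is at most $2^n$ and $\sqrt m\ge m^{1/n}$. ∎

### 3.3 Real-Valued Responses

**Proof of Theorem 2.3.** On $[-1,1]^{n+1}$, define $G(\omega,s)=1$ if $s<F(\omega)$ and $G(\omega,s)=-1$ otherwise. This function is subanalytic, and one value of $F$ determines it on a whole line in the $s$-direction.

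Apply the scheme in dimension $n+1$, but keep the resolutions $L_i=\lfloor(m/(16i^2))^{1/n}\rfloor$. A probe whose axis is $s$ needs only $L^n$ values of $F$. For any other probe, perform the bisections only at the middle value of $s$ in its box, and copy the results to the other nodes in the $s$-direction. This needs $L^{n-1}(L+1)$ values. The budget is therefore respected.

In the construction of Section 3.1, choose the axis $s$ whenever its Jacobian is not identically zero. If that Jacobian vanishes identically, every tangent plane of the patch in Lemma 3.2 contains the $s$-direction. The function $f$ for the axis chosen instead is then independent of $s$, so copying introduces no error.

Thus the required probes still have nodal errors at most $2^{-L_i}$, and the proof of Theorem 2.1 gives $\mathbb E\operatorname{err}(\hat G_m)\le Ce^{-cm^{1/n}}$. Set
$$\hat F_m(\omega)=-1+\operatorname{length}\{s\in[-1,1]:\hat G_m(\omega,s)=1\}.$$
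By Fubini's theorem, $\int_\Omega|\hat F_m-F|\le\operatorname{err}(\hat G_m)$. ∎

### 3.4 Optimality

**Proof of Theorem 2.2.** Let $\zeta_\kappa$, for $\kappa\in\mathbb N_0^{n-1}$, be independent and uniform on $[-1,1]$. Put
$$f_\zeta(y)=\sum_\kappa2^{-n-|\kappa|}\zeta_\kappa\prod_{i=1}^{n-1}\cos(\pi\kappa_iy_i),\qquad|\kappa|=\sum_i\kappa_i.$$
Each $f_\zeta$ is analytic and satisfies $|f_\zeta|\le1/2$. Let $G_\zeta(y,z)=\operatorname{sign}(z-f_\zeta(y))$. Integrating against one product of cosines gives
$$\operatorname{Vol}\{G_\zeta\ne G_{\zeta'}\}=\|f_\zeta-f_{\zeta'}\|_{L^1}\ge2^{-n-|\kappa|}|\zeta_\kappa-\zeta'_\kappa|.$$

Set $K=\lceil(3m)^{1/n}\rceil$ and $\epsilon_m=2^{-n-nK}$. Consider the set of $\zeta$ for which a fixed classifier has error at most $\epsilon_m$. On this set, each coordinate with $\kappa\in\{0,\dots,K-1\}^{n-1}$ is confined to an interval of length $2^{1-K}$. The set therefore has probability at most $2^{-K^n}\le2^{-3m}$.

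Once its internal randomness is fixed, the $m$th scheme has at most $2^m$ possible outputs. Let $P_m(\zeta)$ be its probability of achieving error at most $\epsilon_m$ on $G_\zeta$. Then $\mathbb E P_m(\zeta)\le2^{-2m}$, and so $\sum_m2^mP_m(\zeta)<\infty$ for almost every $\zeta$. Any such $\zeta$ proves the theorem, since $\epsilon_m\ge e^{-C_nm^{1/n}}$. ∎

## 4. APPLICATIONS

### 4.1 Finite-Horizon Properties of Differential Equations

Consider
$$\dot x=W(t,x,\omega,\lambda),\qquad x(0)=x_0(\omega,\lambda),$$
where $W$ and $x_0$ are analytic, and $\lambda$ ranges over a compact box of controls or disturbances. Suppose that, for all $(\omega,\lambda)$, the solution exists on $[0,t_f]$ and stays in the domain of $W$. Then $x(t,\omega,\lambda)$ is analytic near the compact box of its arguments.

Form a property from finitely many analytic inequalities in times, states and parameters, using Boolean operations and quantifiers over times in $[0,t_f]$ and over $\lambda$. By (F1), the set of $\omega$ satisfying it is subanalytic, so Theorem 2.1 applies. Examples include reaching a target before a deadline, exceeding a threshold for a prescribed duration, and admitting a control that is safe for all disturbances. Threshold properties of mass-action networks over a fixed time interval, like those considered in [1], are special cases.

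Likewise, after rescaling, Theorem 2.3 applies to peak values, worst-case values over $\lambda$, and first hitting times truncated at $t_f$.

### 4.2 A Reachability Boundary with No Equation

Take $n=3$ and
$$\dot x_1=\omega_1,\qquad\dot x_2=x_2,\qquad x(0)=(0,\omega_1).$$
Ask whether $x_1(t)\le\omega_2$ and $x_2(t)\ge\omega_3$ hold together at some $t\in[0,1]$. For $0<\omega_2<\omega_1$, this happens exactly when $\omega_3\le\omega_1e^{\omega_2/\omega_1}$. Hence $X$ contains the cone
$$\{a(1,b,e^b):0\le a\le1/3,\ 0\le b\le1\},$$
a version of Osgood's surface [23].

Suppose that a function $\Gamma$, analytic near the origin, vanishes on this cone. Each homogeneous part $\Gamma_j$ then satisfies $\Gamma_j(1,b,e^b)=0$. Since the exponential function is transcendental, $\Gamma$ is identically zero. No polynomial or analytic level-set model is exact for this system.

The example also shows how (1) works. Along a polynomial curve $p=(p_1,p_2)$, the height of the cone is $p_1e^{p_2/p_1}$. This function extends holomorphically to a disc exactly when $p_2/p_1$ has no pole there. Requiring a bounded extension thus forces $p_2$ to vanish where $p_1$ does, and so locates the vertex from data collected away from it.

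## 5. ADDITIONAL PROPERTIES

### 5.1 Pointwise Accuracy

Let $r_m=\exp(-m^{1/n}/\ln m)$. At each $\omega$, replace $\hat G_m(\omega)$ by the label of largest volume in the intersection of $\Omega$ with the ball of radius $r_m$ about $\omega$. This intersection has volume at least a constant times $r_m^n$, which eventually exceeds twice the error bound of Theorem 2.1. Hence, with probability at least $1-Ce^{-c\sqrt m}$, the new classifier equals $G^*$ at *every* point at distance greater than $r_m$ from $X$.

### 5.2 Inexact Simulation

Fix $a>0$. Suppose that the simulator evaluates a measurable function $\tilde G$ that agrees with $G$ at distance greater than $\tau=e^{-am^{1/n}}$ from $Z$. Then the bound on the expected error in Theorem 2.1 still holds.

Indeed, by Lemma 3.2(ii), the nodal errors of the required probes increase by at most $C\tau$. For large $m$, the tolerances $2^{-L_i/k}$ absorb this if we also choose $k>1/a$. By Lemma 3.4(i) applied to $Z$, the functions $G$ and $\tilde G$ differ on volume at most $C\tau$. Thus all seeds are correctly labeled with probability at least $1-Cm\tau$. Applying Lemma 3.5 to $\tilde G$ adds at most $C\tau$ to the final error.

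### 5.3 Necessity of Sequential Sampling

A design of $m$ points chosen in advance produces at most $m+1$ different data sets for the family $G=\operatorname{sign}(z-b)$, $b\in[-1,1]$. Each output has error at most $\epsilon$ only for $b$ in an interval of length $O(\epsilon)$. Its error, averaged over $b$, is therefore at least of order $1/m$. This applies in particular to every low-discrepancy design.

## 6. CONCLUSIONS AND DISCUSSION

For subanalytic behaviors, the optimal rate of discrimination is $\exp(-\Theta(m^{1/n}))$, and one scheme attains it without a model of the boundary. Singularities, multiple components and the absence of a defining equation affect only the constants. The same upper bound holds for discontinuous real-valued responses.

The results have three limitations. First, they count model evaluations only. The enumeration of probes and the computation of the marked sets are expensive, and the constants obtained from (F3)–(F5) are not explicit. Second, we have determined what sequential sampling can achieve, but have not proved a rate for the particular maximum-variance rule of [1]. Third, properties over an infinite time horizon need not define subanalytic sets, and the best rate for them remains open.

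## REFERENCES

1. Dinh, V., Rundell, A. E., and Buzzard, G. T., Effective sampling schemes for behavior discrimination in nonlinear systems, *Int. J. Uncertainty Quantification*, 4(6):535–554, 2014.
2. Donzé, A., Clermont, G., and Langmead, C. J., Parameter synthesis in nonlinear dynamical systems: Application to systems biology, *J. Comput. Biol.*, 17(3):325–336, 2010.
3. Sargsyan, K., Safta, C., Debusschere, B., and Najm, H., Uncertainty quantification given discontinuous model response and a limited number of model runs, *SIAM J. Sci. Comput.*, 34(1):B44–B64, 2012.
4. Castro, R. M. and Nowak, R. D., Minimax bounds for active learning, *IEEE Trans. Inf. Theory*, 54(5):2339–2353, 2008.
5. Locatelli, A., Carpentier, A., and Kpotufe, S., An adaptive strategy for active learning with smooth decision boundary, arXiv:1711.09294, 2017.
6. Wang, L., Smoothness, disagreement coefficient, and the label complexity of agnostic active learning, *J. Mach. Learn. Res.*, 12:2269–2292, 2011.
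7. Zhang, G., Webster, C. G., Gunzburger, M., and Burkardt, J., Hyperspherical sparse approximation techniques for high-dimensional discontinuity detection, *SIAM Rev.*, 58(3):517–551, 2016.
8. Diakonikolas, I., Kane, D. M., and Ma, M., Active learning of general halfspaces: Label queries vs membership queries, arXiv:2501.00508, 2025.
9. Gorodetsky, A. and Marzouk, Y., Efficient localization of discontinuities in complex computational simulations, *SIAM J. Sci. Comput.*, 36(6):A2584–A2610, 2014.
10. Betti, F., Chatzi, E., and Tiso, P., Efficient regime boundary detection in discontinuous simulation models, arXiv:2610.36092, 2026.
11. Marx, S., Pauwels, E., Weisser, T., Henrion, D., and Lasserre, J. B., Semi-algebraic approximation using Christoffel–Darboux kernel, *Constr. Approx.*, 54:391–429, 2021.
12. Kinn, C. and Petersen, P., Fast approximation and learning of binary classification tasks in o-minimal structures using ReLU neural networks, arXiv:2607.01266, 2026.
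13. Demanet, L. and Townsend, A., Stable extrapolation of analytic functions, *Found. Comput. Math.*, 19:297–331, 2019.
14. Tougeron, J.-C., *Idéaux de fonctions différentiables*, Springer, Berlin, 1972.
15. Balcan, M.-F., Hanneke, S., and Vaughan, J. W., The true sample complexity of active learning, *Mach. Learn.*, 80:111–139, 2010.
16. Birgé, L., Model selection via testing: An alternative to (penalized) maximum likelihood estimators, *Ann. Inst. H. Poincaré Probab. Statist.*, 42(3):273–325, 2006.
17. Kulkarni, S. R., Mitter, S. K., and Tsitsiklis, J. N., Active learning using arbitrary binary valued queries, *Mach. Learn.*, 11:23–35, 1993.
18. Bierstone, E. and Milman, P. D., Semianalytic and subanalytic sets, *Publ. Math. IHÉS*, 67:5–42, 1988.
19. van den Dries, L. and Miller, C., Geometric categories and o-minimal structures, *Duke Math. J.*, 84(2):497–540, 1996.
20. Chirka, E. M., *Complex Analytic Sets*, Kluwer, Dordrecht, 1989.
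21. Ransford, T., *Potential Theory in the Complex Plane*, Cambridge University Press, 1995.
22. Trefethen, L. N., *Approximation Theory and Approximation Practice*, SIAM, Philadelphia, 2013.
23. Osgood, W. F., On functions of several complex variables, *Trans. Amer. Math. Soc.*, 17:1–8, 1916.
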